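# An Elementary Proof of Asymptotic Endmember Identifiability for HyperCSI

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The HyperCSI algorithm of Lin, Chi, Wang and Chan estimates the minimum-volume simplex enclosing hyperspectral data by fitting each facet to a few pixels. Their main theorem states that, for noiseless mixtures of linearly independent endmembers with i.i.d. Dirichlet abundances, the algorithm without shrinkage asymptotically recovers both Craig's simplex and the true simplex with probability one. This note gives a self-contained elementary proof, for any number of endmembers and all Dirichlet parameters, with the usual Euclidean initialization. It rests on a convexity inequality, a translation of cubes and a union bound. An example shows that positivity and continuity of the abundance density, on which the earlier argument relies, do not suffice for convergence.

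***Index Terms***— Hyperspectral unmixing, Craig's criterion, identifiability, Dirichlet distribution, almost sure convergence

## 1. INTRODUCTION

Hyperspectral unmixing seeks the spectra of pure materials, or endmembers, from pixels that mix them. Craig's criterion [3] takes the vertices of a smallest simplex enclosing the pixels. It has been analyzed under purity conditions [4] and, together with its relaxations, under uniform sampling [5, 6]. Those results do not cover HyperCSI [1, 2], which minimizes no volume. Instead it orients each facet using $N-1$ selected pixels, where $N$ is the number of endmembers.

The asymptotic identifiability of HyperCSI is Theorem 2 of [1]. An outline appears there, and the only proof I know of is in the journal version [2, Appendix B]. The reasoning is that the selected pixels approach a true facet and are affinely independent, so their hyperplane approaches that facet. However, affine independence can degenerate in the limit. By [2, footnote 3], that proof uses only that the abundance density is positive and continuous on the open simplex. Section 4 gives such a density for which HyperCSI does not converge.

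This note keeps the order of [1, 2]: purest pixels, then normal vectors, then offsets. Three parts become simpler:

- Affine independence, which occupies the appendix of [1], takes one sentence.
- The purest pixels are controlled by one convexity inequality, with no outside lemma.
- Craig's simplex is handled by a short compactness argument.

The normal-vector step is longer than the earlier one, because it supplies the missing estimate. To my knowledge, the result is the first complete proof of the theorem.

Lemma 1 below is a vertex-by-vertex variant of the robustness bounds for successive projection in [8, 9]. Counting sample points in caps of small measure is a standard device for random polytopes; see [10]. No result of [1]–[10] is used in the proofs.

**Notation:** $\mathcal I_N=\{1,\dots,N\}$, $\mathbf e_k$ is the $k$th unit vector, $\mathbf 1$ is the all-one vector, and $\Delta=\operatorname{conv}\{\mathbf e_1,\dots,\mathbf e_N\}$. The symbols $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ denote upper, lower and two-sided bounds up to positive constants depending only on the model parameters. "W.p.1" means with probability one.

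## 2. SIGNAL MODEL AND PROBLEM STATEMENT

The pixels are $\mathbf x[n]=\mathbf A\mathbf s[n]$, where $\mathbf A=[\mathbf a_1\cdots\mathbf a_N]$ and $N\ge2$. The first $L$ pixels of an infinite sequence are observed. The assumptions of [1] are:

**(A1)–(A2)** Each $\mathbf s[n]$ lies in $\Delta$.

**(A3)** $\mathbf A\in\mathbb R_+^{M\times N}$ has rank $N$, and $L\ge N$.

**(A4)** The $\mathbf s[n]$ are i.i.d. with Dirichlet law $\mu$, whose density is proportional to $\prod_j s_j^{\gamma_j-1}$, with all $\gamma_j>0$.

Put $\gamma_0=\sum_j\gamma_j$ and $\beta=\min\{1,\gamma_1,\dots,\gamma_N\}$. Let $\mathcal T=\operatorname{conv}\{\mathbf a_1,\dots,\mathbf a_N\}$ and $\mathcal H_i=\operatorname{aff}\{\mathbf a_j:j\ne i\}$.

Since $\mu$ has full support, the pixel sequence is dense in $\mathcal T$ w.p.1. Since $\mu$ gives no mass to proper affine subspaces and there are countably many index sets, w.p.1 any $N$ or fewer pixels are affinely independent. This already contains [1, Theorem 1].

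Let $\mathbf d$ be the sample mean, and let the columns of $\mathbf C$ be the $N-1$ leading orthonormal principal directions. The dimension-reduced (DR) data and endmembers are

$$\mathcal X=\{\mathbf C^T(\mathbf x[n]-\mathbf d):n\in\mathcal I_L\},\qquad \boldsymbol\alpha_i=\mathbf C^T(\mathbf a_i-\mathbf d).$$

By affine independence, this reduction is an isometry of $\operatorname{aff}\mathcal T$ onto $\mathbb R^{N-1}$. It varies with $L$, so all limits are taken after mapping back to $\operatorname{aff}\mathcal T$. Points will also be identified with their abundance vectors.

A *Craig simplex* is a simplex of minimum volume containing $\mathcal X$. The problem is to show that the HyperCSI simplex and every Craig simplex converge to $\mathcal T$.

## 3. IDENTIFIABILITY OF THE HYPERCSI ALGORITHM

Table 1 restates the algorithm without shrinkage, that is, with $c=1$ in the notation of [1]. Step 1 is TRIP [7] in its Euclidean form, which [2] identifies with successive projection. Ties may be broken arbitrarily.

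**Table 1.** HyperCSI with $c=1$

| Step | Operation |
|---|---|
| 1 | Lift each $\mathbf p\in\mathcal X$ to $(\mathbf p,1)$. Pick $\tilde{\boldsymbol\alpha}_1,\dots,\tilde{\boldsymbol\alpha}_N\in\mathcal X$ in turn, each with its lift farthest from the span of the lifts already picked. |
| 2 | Let $\mathcal B_k$ be the open ball about $\tilde{\boldsymbol\alpha}_k$ of radius $\frac12\min_{i\ne j}\lVert\tilde{\boldsymbol\alpha}_i-\tilde{\boldsymbol\alpha}_j\rVert$. Let $\tilde{\mathbf b}_i$ be an outward normal to the facet of $\operatorname{conv}\{\tilde{\boldsymbol\alpha}_j\}$ opposite $\tilde{\boldsymbol\alpha}_i$. |
| 3 | For $k\ne i$, let $\mathbf p_k^{(i)}$ maximize $\tilde{\mathbf b}_i^T\mathbf p$ over $\mathcal X\cap\mathcal B_k$. Put $\mathcal P_i=\{\mathbf p_k^{(i)}:k\ne i\}$. |
| 4 | Let $\hat{\mathbf b}_i$ be the point of $\operatorname{aff}\mathcal P_i$ nearest the origin, and let $\hat h_i=\max_{\mathbf p\in\mathcal X}\hat{\mathbf b}_i^T\mathbf p$. |
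| 5 | Solve $\hat{\mathbf b}_j^T\hat{\boldsymbol\alpha}_i=\hat h_j$, $j\ne i$, and output $\hat{\mathbf a}_i=\mathbf C\hat{\boldsymbol\alpha}_i+\mathbf d$. |

Step 1 finds pixels that are as pure as possible, up to a constant factor.

**Lemma 1** *Assume (A1)–(A3), and suppose that $\sigma_k=\min_{n\le L}(1-s_k[n])\to0$ for every $k$. For large $L$, the picks can be labelled so that the abundance vector of $\tilde{\boldsymbol\alpha}_k$ satisfies $1-s_k\le\Lambda\sigma_k$, where $\Lambda$ depends only on $\mathbf A$.*

*Proof:* The matrix $\bar{\mathbf A}$ with columns $(\boldsymbol\alpha_j,1)$ stays in a compact set of invertible matrices determined by $\mathbf A$. Suppose inductively that the picks so far are within $o(1)$ of distinct vertices $\mathbf e_j$, $j\in J$. Let $F(\mathbf s)$ be the distance from $\bar{\mathbf A}\mathbf s$ to the span of their lifts. Then $F$ is convex and uniformly Lipschitz. Uniformly on $\Delta$,

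$$F(\mathbf s)=\Big\|\sum_{k\notin J}s_k\mathbf v_k\Big\|+o(1),$$

where $\mathbf v_k$ is the component of $\bar{\mathbf A}\mathbf e_k$ orthogonal to all $\bar{\mathbf A}\mathbf e_j$, $j\in J$.

These $\mathbf v_k$ are linearly independent, so the displayed norm is maximized only at vertices $\mathbf e_k$ with $k\notin J$. By compactness, it is at least $2\kappa$ below its maximum on

$$\mathcal D=\{\mathbf s\in\Delta: s_k\le 2/3\text{ for all }k\notin J\},$$

where $\kappa>0$ depends only on $\mathbf A$.

The next pick $\mathbf s$ satisfies $F(\mathbf s)\ge F(\mathbf e_k)-O(\sigma_k)$ for every $k$. Hence $F\le F(\mathbf s)-\kappa$ on $\mathcal D$ for large $L$, and so $s_k>2/3$ for some $k\notin J$. Write $\mathbf s=(1-\lambda)\mathbf e_k+\lambda\mathbf s'$ with $\lambda=3(1-s_k)$ and $\mathbf s'\in\mathcal D$. Convexity gives

$$\lambda\kappa\le(1-\lambda)\big(F(\mathbf e_k)-F(\mathbf s)\big)\le O(\sigma_k),$$

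which completes the induction. ∎

By density, the hypothesis of Lemma 1 holds w.p.1. Its labelling is used from now on.

### 3.1. Normal Vector Estimation

By symmetry it suffices to consider $\mathcal H_N$. Write $\mathbf s=(\mathbf y,t)$, so that $t=s_N$ is the height above this facet. The fitted hyperplane can tilt if one selected pixel is close to the span of the others, relative to its height. Such a pixel lies in a wedge

$$\mathcal W(\boldsymbol\phi)=\{\mathbf s\in\Delta:|\boldsymbol\phi^T\mathbf y|\le t/\sqrt\varepsilon\},\qquad\|\boldsymbol\phi\|_\infty=1.$$

The next lemma says that such a wedge occupies little of any cap of slope at most $\varepsilon$.

**Lemma 2** *Fix $k<N$ and a neighborhood of $\mathbf e_k$ in $\operatorname{aff}\Delta$. Let $\mathcal B\subseteq\operatorname{aff}\Delta$ be a convex set containing it, and let*

$$\mathcal K=\{\mathbf s\in\Delta\cap\mathcal B: t\le\boldsymbol\ell^T\mathbf s\},\qquad\|\boldsymbol\ell\|_\infty\le\varepsilon. \tag{1}$$

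*For small $\varepsilon>0$, uniformly in $\mathcal B$, $\boldsymbol\ell$ and $\boldsymbol\phi$, the Dirichlet law satisfies*

$$\mu(\mathcal K\cap\mathcal W(\boldsymbol\phi))\le O(\varepsilon^{\beta/2})\,\mu(\mathcal K).$$

*Proof:* Replace $\mathcal B$, $\mathcal K$ and $\mathcal W$ by the cones they generate. Give $\mathbb R_+^N$ the product measure $\omega(d\mathbf y)\,t^{\gamma_N-1}dt$, where $\omega$ has density $\prod_{j<N}y_j^{\gamma_j-1}$. For a cone $\mathcal E\subseteq\mathbb R_+^N$, the truncation $\mathcal E^R=\{\mathbf u\in\mathcal E:\mathbf 1^T\mathbf u\le R\}$ has measure proportional to $R^{\gamma_0}\mu(\mathcal E\cap\Delta)$. Let a subscript denote the slice at a given height. It suffices to prove

$$\omega(\mathcal K^1_t\cap\mathcal W_t)\le O(\varepsilon^{\beta/2})\,\omega(\mathcal K^2_{t/2})\qquad(t>0) \tag{2}$$

and integrate against $t^{\gamma_N-1}dt$.

Fix a positive integer $q$, depending only on the given neighborhood, such that $\mathcal Q=q\mathbf e_k+[-1,1]^N\subseteq\mathcal B$. Tile $\mathbb R_+^{N-1}$ by the grid of cubes of side

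$$\lambda=\frac{t}{2(q+N)\varepsilon}\ge\frac t2 .$$

*If a cube $Z$ meets $\mathcal K^1_t$, then its translate $Z'=Z+q\lambda\mathbf e_k$ lies in $\mathcal K^2_{t/2}$.* To see this, take $\mathbf u=(\mathbf y,t)\in\mathcal K^1$ with $\mathbf y\in Z$, and $\mathbf u'=(\mathbf y',t/2)$ with $\mathbf y'\in Z'$. Then $\mathbf u'-\mathbf u\in\lambda\mathcal Q$, so $\mathbf u'$ lies in the convex cone $\mathcal B$. Moreover, $\|\mathbf u'-\mathbf u\|_1\le t/(2\varepsilon)\le1/2$, because $t\le\boldsymbol\ell^T\mathbf u\le\varepsilon$. Hence $\boldsymbol\ell^T\mathbf u'\ge t/2$ and $\mathbf 1^T\mathbf u'\le2$, as claimed.

For integers $z\ge0$, the weight $u^{\gamma_j-1}du$ gives $[z,z+1]$ mass $\asymp(z+1)^{\gamma_j-1}$. A subinterval of length at most $\eta\le1$ carries a fraction $O(\eta^\beta)$ of that mass. For $z=0$ these facts follow by integration, and for $z\ge1$ the weight varies by a bounded factor.

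After scaling, the first fact gives $\omega(Z)=O(\omega(Z'))$. Now fix all coordinates except one with $|\phi_j|=1$. The wedge confines $y_j$ to an interval of length $2t/\sqrt\varepsilon=O(\lambda\sqrt\varepsilon)$. The second fact and Fubini's theorem therefore give

$$\omega(Z\cap\mathcal W_t)\le O(\varepsilon^{\beta/2})\,\omega(Z').$$

Summing over the cubes that meet $\mathcal K^1_t$ proves (2), since their translates do not overlap. ∎

A union bound, given in the Appendix, turns the two lemmas into the following statement.

**Theorem 1** *Under (A1)–(A4) and without noise, w.p.1 each $\operatorname{aff}\mathcal P_i$ is, for all large $L$, a hyperplane with abundance equation $s_i=\sum_{j\ne i}w_js_j$, where $\mathbf w\to\mathbf 0$ as $L\to\infty$.*

### 3.2. Hyperplane Estimation and Identifiability

The following is Theorem 2 of [1], with its limit written out.

**Theorem 2** *Under (A1)–(A4) and without noise, the following hold w.p.1. HyperCSI with $c=1$ (Table 1) is well defined for large $L$, and $\hat{\mathbf a}_i\to\mathbf a_i$ for all $i$, up to labelling. The vertices of any sequence of Craig simplices have the same limits, up to labelling. Finally, $\mathcal T$ is the unique minimum-volume simplex in $\operatorname{aff}\mathcal T$ enclosing the whole pixel sequence.*

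*Proof:* By the strong law of large numbers, $\mathbf d$ tends to $\mathbf d_\infty=\mathbf A\boldsymbol\gamma/\gamma_0$, which is in the relative interior of $\mathcal T$. By Theorem 1, $\mathbf C\hat{\mathbf b}_i$ tends to the vector $\mathbf b_i$ from $\mathbf d_\infty$ to the nearest point of $\mathcal H_i$. This is a nonzero outward normal. Since the pixels are dense,

$$\hat h_i\to h_i=\max_{\mathbf x\in\mathcal T}\mathbf b_i^T(\mathbf x-\mathbf d_\infty).$$

In $\operatorname{aff}\mathcal T$, the equation $\mathbf b_i^T(\mathbf x-\mathbf d_\infty)=h_i$ defines $\mathcal H_i$. So the system in Step 5 converges to the nonsingular system defining $\bigcap_{j\ne i}\mathcal H_j=\{\mathbf a_i\}$, and $\hat{\mathbf a}_i\to\mathbf a_i$.

A simplex containing every pixel contains $\mathcal T$, by density. If its volume is at most that of $\mathcal T$, it therefore equals $\mathcal T$. Each Craig simplex has volume at most that of $\mathcal T$ and contains a fixed ball inside the hull of the first $N$ pixels, so its vertices stay bounded. Every subsequential limit contains all pixels and obeys the same volume bound, and hence is $\mathcal T$. ∎

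**Remark 1** The proof of Lemma 1 also covers the clean-up pass added to Step 1 in [2], which is the case $|J|=N-1$. It is unchanged if TRIP measures the projected lifts in a $p$-norm with $1<p<\infty$, since only strict convexity is used. Theorem 2 therefore holds for these variants too.

## 4. A POSITIVE DENSITY IS NOT ENOUGH

**Proposition 1** *Let $N=3$ and $\mathbf A=\mathbf I_3$. There is a continuous, strictly positive density on the interior of $\mathcal T$ such that, for i.i.d. pixels, w.p.1 the simplex of Table 1 does not converge to $\mathcal T$.*

*Proof:* Shrink the equilateral triangle $\mathcal T$ about its center to a triangle $\mathcal T'$. Choose planar coordinates in which its base has endpoints $(\pm r,0)$ and its apex lies above. For small $\eta>0$, the points $(-\eta,-\eta)$ and $(\eta,-3\eta)$ are interior to $\mathcal T$. They lie in the open balls of radius $r$ about $(-r,0)$ and $(r,0)$, respectively. Let $\mathcal E$ be the union of $\mathcal T'$ and two tiny discs about these points.

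Suppose the data lie in $\mathcal E$, meet both discs, and come sufficiently close to each vertex of $\mathcal T'$. Apply the proof of Lemma 1 to $\mathcal T'$. The midpoint of the base lies in $\mathcal D$, so for small $\eta$ Step 1 avoids the discs and picks pixels near the three vertices. For the base, Step 3 then selects one pixel from each disc. The fitted side has slope near $-1$, whereas the sides of $\mathcal T$ have slopes $0$ and $\pm\sqrt3$.

Take such sets $\mathcal E_1\subset\mathcal E_2\subset\cdots$ exhausting the interior of $\mathcal T$. Let $f_n$ be a continuous density that is positive exactly on the interior of $\mathcal E_n$. Use the density proportional to $\sum_n\pi_nf_n$, where $\pi_1=1$ and $0<\pi_n\le2^{-n}/(1+\sup f_n)$ for $n\ge2$.

Choose the weights inductively. Given $\pi_n$, take $L_n\ge n$ so large that $L_n$ pixels meet the five required neighborhoods in $\mathcal E_n$ with probability at least $1-2^{-n}$. This is possible whatever the later weights are, since the density is at least $\pi_nf_n/2$. Then require $L_n\sum_{j>n}\pi_j\le2^{-n}$, so that all $L_n$ pixels lie in $\mathcal E_n$ with probability at least $1-2^{-n}$. By the Borel–Cantelli lemma, w.p.1 the wrong slope occurs at $L=L_n$ for all large $n$. ∎

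## 5. CONCLUSIONS

For noiseless Dirichlet mixtures satisfying (A1)–(A4), HyperCSI with $c=1$ and Craig's criterion both converge to the true simplex w.p.1.

- No further condition on the shape of the simplex or on the Dirichlet parameters is needed.
- Beyond convexity and integration, the proof uses only the Borel–Cantelli lemma and the strong law of large numbers.
- Some information beyond positivity and continuity of the density is indispensable. Here it is the product form of the Dirichlet law.

## 6. APPENDIX: PROOF OF THEOREM 1

If $N=2$, the single pixel of $\mathcal P_i$ lies between $\tilde{\boldsymbol\alpha}_k$ and $\boldsymbol\alpha_k$, where $k\ne i$, and Lemma 1 suffices. So let $N\ge3$ and, by symmetry, $i=N$.

Let $m$ run through the powers of two. All $L\in[m,2m]$ are treated together, with

$$\delta=\frac{\log^2m}{m},\qquad\varepsilon=m^{-1/\gamma_0},\qquad\rho_k=\delta^{1/(\gamma_0-\gamma_k)}=o(\varepsilon).$$

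Call an event *negligible* if its probability is $O(m^{-a})$ for some $a>0$. By the Borel–Cantelli lemma, w.p.1 it occurs for only finitely many $m$, so it may be excluded.

**(a) The purest pixels lie in fixed sets of measure $O(\delta)$.** Near $\mathbf e_k$ the density is $\asymp\prod_{j\ne k}s_j^{\gamma_j-1}$, so $\mu\{1-s_k\le\rho\}\asymp\rho^{\gamma_0-\gamma_k}$ for small $\rho$. The first $m$ pixels thus miss $\{1-s_k\le\rho_k\}$ with negligible probability $e^{-\Omega(\log^2m)}$. By Lemma 1, the $k$th pick lies in the corner $\{1-s_k\le\Lambda\rho_k\}$.

For $k<N$, some coordinate $s_j$ with $j\ne k,N$ is at most $\varepsilon$ throughout this corner. The part of the corner where $t^{\gamma_N}<\delta\log m$ therefore has measure $O(\varepsilon^\beta\delta\log m)$. The event that one of the first $2m$ pixels falls there is negligible. For $k=N$ that part is empty. So the $k$th pick lies in

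$$\mathcal V_k=\{\mathbf s\in\Delta:1-s_k\le\Lambda\rho_k,\ t^{\gamma_N}\ge\delta\log m\},\qquad\mu(\mathcal V_k)=O(\delta).$$

**(b) The selected pixels lie in caps of measure $\delta$.** Call a matrix $\mathbf S=[\tilde{\mathbf s}_1\cdots\tilde{\mathbf s}_N]$ *admissible* if $\tilde{\mathbf s}_k\in\mathcal V_k$ for all $k$. Write $\tilde t_k$ for the height of $\tilde{\mathbf s}_k$. Uniformly over admissible $\mathbf S$, we have $\mathbf S^{-1}=\mathbf I+o(\varepsilon)$, and the ball $\mathcal B_k$ built from $\mathbf S$ contains a fixed neighborhood of $\mathbf e_k$. Step 3 minimizes the barycentric coordinate $g(\mathbf s)=\mathbf e_N^T\mathbf S^{-1}\mathbf s$ over the pixels in $\mathcal B_k$.

Fix $k<N$ and a small constant $\theta>0$. Consider the points $\mathbf s\in\Delta$ with

$$\theta\le s_j\le2\theta\quad(j\ne k,N),\qquad t<\tilde t_k/2.$$

They lie in $\mathcal B_k$, and their measure is $\Omega(\tilde t_k^{\gamma_N})$, which exceeds $\delta$ for large $m$. For each of them, $\boldsymbol\xi=\mathbf S^{-1}\mathbf s$ has $\xi_k\ge1/2$ and $\xi_j>0$ for all $j<N$. The identity $t=\sum_j\xi_j\tilde t_j$ then forces $g(\mathbf s)=\xi_N<0$.

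Since $g$ has a continuous distribution, there is thus a least $\tau_k<0$ for which

$$\mathcal K_k(\mathbf S)=\{\mathbf s\in\Delta\cap\mathcal B_k:g(\mathbf s)\le\tau_k\}$$

has measure $\delta$. As $g\ge-o(\varepsilon)$ on $\Delta$, we have $\tau_k=o(\varepsilon)$. So this cap has the form (1), with $\boldsymbol\ell=\mathbf e_N-\mathbf S^{-T}\mathbf e_N+\tau_k\mathbf 1$.

Consider the event that some $N$ of the first $2m$ pixels form an admissible $\mathbf S$ with a cap missed by the first $m$ pixels. Conditioning on each $N$-tuple bounds its probability by $N(2m)^N(1-\delta)^{m-N}$, so it is negligible. Hence, when $\mathbf S$ consists of the actual picks, $\mathbf p_k^{(N)}\in\mathcal K_k(\mathbf S)$ for all $k<N$. These pixels differ from each other because the balls are disjoint. They differ from the picks because $g\ge0$ at every pick.

**(c) No selected pixel lies in its wedge.** Fix $2N-1$ distinct indices in $\mathcal I_{2m}$. Denote their abundance vectors by the columns of $\mathbf S$ and by $(\mathbf y_k,t_k)$, $k<N$. For each $k$, choose $\boldsymbol\phi_k\in\mathbb R^{N-1}$ with $\|\boldsymbol\phi_k\|_\infty=1$ orthogonal to the $N-2$ vectors $\mathbf y_j$, $j\ne k$, as a measurable function of those vectors alone. Call the tuple *bad* if all of the following hold:

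- $\mathbf S$ is admissible;
- $(\mathbf y_k,t_k)\in\mathcal K_k(\mathbf S)$ for every $k<N$;
- $(\mathbf y_k,t_k)\in\mathcal W(\boldsymbol\phi_k)$ for some $k<N$.

For each $k$ in the last condition, integrate over $(\mathbf y_k,t_k)$ first and apply Lemma 2. The tuple is bad with probability $O(\delta^N\cdot\delta^{N-1}\varepsilon^{\beta/2})$. So a bad tuple exists with probability

$$O\big((m\delta)^{2N-1}\varepsilon^{\beta/2}\big)=O\big((\log m)^{4N-2}\,m^{-\beta/(2\gamma_0)}\big),$$

which is negligible.

By (a) and (b), w.p.1 the algorithm's own tuple satisfies the first two conditions for all large $L$. It must then violate the third, so

$$|\boldsymbol\phi_k^T\mathbf y_k|>t_k/\sqrt\varepsilon,\qquad\boldsymbol\phi_k^T\mathbf y_j=0\quad(j\ne k).$$

Thus the $\mathbf y_k$ are linearly independent, and

$$\mathbf w=\sum_{k<N}\frac{t_k}{\boldsymbol\phi_k^T\mathbf y_k}\,\boldsymbol\phi_k$$

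satisfies $\mathbf w^T\mathbf y_k=t_k$ for every $k<N$. Hence $\operatorname{aff}\mathcal P_N$ is the hyperplane $t=\mathbf w^T\mathbf y$, and $\|\mathbf w\|_\infty\le N\sqrt\varepsilon\to0$. ∎
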